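# A Square-Root Law for Sketching Stochastic Valuation Functions in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic valuation assigns to a set of items the expectation of a function of their independent random values. Vojnović and Wang showed that, for a broad class of functions, scalar item distributions can be reduced to $O(k\log k)$ points while preserving the value of every set of at most $k$ items within a factor close to 4. We determine, up to logarithmic factors, the support size needed when each of the $n$ items has $d$ arbitrarily dependent attributes. For every monotone submodular function, the factor $4+\epsilon$ is attained with $O(\epsilon^{-3}\min\{d\log k,\sqrt k\}\log n)$ points per item, computed separately for each item. More generally, for every $\alpha\ge5$ the optimal support size for factor $\alpha$ is $1+\min\{d,\sqrt k\}/\alpha$, up to logarithmic factors, once $n$ is at least quasi-polynomial in $k$. For constant $\alpha$, a corresponding lower bound holds for arbitrary data structures. This square-root law fails for factors close to 1 and for subadditive functions. In both cases we show that the optimal support size in high dimension is nearly linear in $k$.

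## 1 Introduction

The uncertain performance of an item can rarely be described by one number. A worker brings several skills to a team, a recommended product has a different relevance to each user, and an advertisement reaches a random set of people. These attributes are dependent, and different items substitute for each other in some attributes but not in others. A system that evaluates sets of such items needs a short summary of each item that remains valid whichever other items are selected with it.

We study set functions of the form
$$u(S)=\mathbb E[f(X_S)],\qquad S\subseteq\Omega=\{1,\dots,n\},$$
where $X_1,\dots,X_n$ are independent random vectors in $\mathbb R_+^d$, and $X_S$ replaces the values of items outside $S$ by zero. A sketch replaces each item's distribution by one with small support, so that the resulting set function approximates $u$ on all sets of at most $k$ items. Vojnović and Wang (2022) introduced this problem for $d=1$. Their method bins the real line, and binning every attribute produces exponentially many cells in $d$.

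We show that constant-factor sketches of submodular valuations avoid this growth. The required support size increases about linearly with $d$ until it reaches $\sqrt k$, and then stops increasing. No homogeneity, symmetry or distributional regularity is needed. Table 1 summarizes the results.

**Table 1.** Support size per item. All the lower bounds hold when $n\ge\max\{16k^3,k^{\log_2k}\}$.

| Monotone $f$ | Factor | Sufficient | Necessary |
|---|---|---|---|
| submodular | $\alpha\ge5$, or fixed $\alpha>4$ | $O\big((1+\min\{d\log k,\sqrt k\}/\alpha)\log n\big)$ | $\Omega(\min\{d,\sqrt k\}/\alpha)$ |
| submodular | fixed $\alpha$ close to 1 | $O(k\log(en/k))$ | $\Omega(\min\{2^{d/16},k\log(n/k)\})$ |
| subadditive | any fixed $\alpha>1$ | $O(k\log k\log(en/k))$ | $\Omega(k)$ for $d\ge k^2$ |

The first row is the main result. A direct union bound over sets calls for about $k\log n$ samples per item, and the second row shows that smaller sketches do make errors. Our proof therefore allows the marginal values of some items to be estimated badly. We show that such items are rare in every prefix of every ordering of the items. In a greedy ordering, they can then be discarded at little cost.

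### 1.1 Related Work

Goemans et al. (2009) initiated the study of approximating a submodular function on all sets. Balcan and Harvey (2018) and Badanidiyuru et al. (2012) showed that polynomial-size sketches of general submodular and subadditive functions must lose polynomial factors.

For stochastic valuations with scalar items, Kleinberg and Raghu (2018) and Sekar et al. (2021) summarized items by test scores, and Mehta et al. (2020) discretized distributions to maximize the expected maximum. The closest work is Vojnović and Wang (2022). For monotone subadditive or submodular functions with weak homogeneity or related structure, they obtain support size $O(k\log k)$ and a factor approaching 4 in the best case. Their construction is deterministic and its size does not depend on $n$. Ours is randomized and has a factor $\log n$. We prove that some dependence on $n$ is necessary for a square-root bound.

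A related literature sparsifies sums of submodular functions (Rafiey and Yoshida 2022, Jambulapati et al. 2023, Bao et al. 2026). Applied to an expectation, it selects joint scenarios for all items, and does not give independent summaries of individual items. Adamczyk et al. (2026) showed that polynomially many independent samples do not estimate all submodular expectations simultaneously.

We use several known ideas. The algorithm is a form of sensitivity sampling (Langberg and Schulman 2010). Measuring importance against a preliminary sample follows Karger (1998) for matroids and Cohen et al. (2015) for matrices. The exchange inequality in Lemma 3.4 is the one behind the greedy analysis of Fisher et al. (1978). The square-root lower bound uses the weak designs of Raz et al. (2002). The lower bound for factors near 1 alters a submodular function on a well-separated family of sets, in the spirit of Balcan and Harvey (2018).

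### 1.2 Organization of the Paper

Section 2 sets up the problem. Section 3 gives the algorithm, its guarantees and the lower bounds. Section 4 treats optimization, and Section 5 concludes. The appendix contains all proofs not given in the main text.

## 2 Problem Formulation

Fix $2\le k\le n$ and let $\mathcal F_k=\{S\subseteq\Omega:|S|\le k\}$. A *profile* is a tuple $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R_+^d$. We write $x_{i,c}$ for attribute $c$ of item $i$, and $e_c$ for the $c$-th unit vector.

Throughout, $f$ is a nonnegative, monotone Borel function on profiles with $f(0)=0$. For $y\in\mathbb R_+^d$, let $y^{(i)}$ be the profile with $y$ in position $i$ and zeros elsewhere, and let $f_i(y)=f(y^{(i)})$. The vectors $X_i\sim P_i$ are independent, and $\mathbb E f_i(X_i)<\infty$.

Given distributions $Q_1,\dots,Q_n$ on $\mathbb R_+^d$, let $Y_i\sim Q_i$ be independent of each other and of $X$, and put $v(S)=\mathbb E f(Y_S)$. These distributions form an *$\alpha$-sketch* if, for some $\lambda>0$,
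$$\lambda v(S)\le u(S)\le\alpha\lambda v(S)\qquad\text{for all }S\in\mathcal F_k .$$
The *support size* of the sketch is the largest number of atoms of any $Q_i$. When the $Q_i$ are constructed at random, $v$ is defined conditionally on them.

### 2.1 Background on Function Classes and Their Properties

The function $f$ is *submodular* if $f(x\vee z)+f(x\wedge z)\le f(x)+f(z)$, where $\vee$ and $\wedge$ are the maximum and minimum in each of the $nd$ coordinates. It is *subadditive* if $f(x+z)\le f(x)+f(z)$.

Since $d$ is unrestricted, the model includes arbitrary finite outcome spaces: encode each outcome by a unit vector, and let $f$ be any monotone submodular function of the realized item–outcome pairs. Coverage by random sets, facility location, matroid rank and regularized log-determinant objectives all have this form.

Write $f(x\mid z)=f(x\vee z)-f(z)$, and define $f_i(y\mid w)$ in the same way.

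**Lemma 2.1.** *If $f$ is submodular, then $f(x\mid z')\le f(x\mid z)$ whenever $z\le z'$, and $f(x\vee x'\mid z)\le f(x\mid z)+f(x'\mid z)$. Moreover, $u$ and $v$ are monotone submodular set functions.*

A *context* is a random profile $C$ with finite *value* $V=\mathbb E f(C)$. The *gain function* of item $i$ in this context, and its mean, are
$$g(y)=\mathbb E f(y^{(i)}\mid C),\qquad \bar g=\int g\,dP_i .$$

**Lemma 2.2.** *If $f$ is submodular, every gain function has the following properties.*

1. *It is monotone, $g(0)=0$, and $g(y\vee y')\le g(y)+g(y')$.*
2. *For all $y,w$, we have $g(y)\le g(w)+f_i(y\mid w)$.*
3. *For all $y$, we have $g(y)\le f_i(y)\le g(y)+V$.*

We also use the following consequence of Freedman's (1975) inequality. Let $\xi_1,\dots,\xi_N\in[0,B]$ be adapted to a filtration, with conditional means $m_1,\dots,m_N$ given the past. Suppose that $\sum_l m_l\le\mu$ almost surely, where $\mu$ is a constant. Then, for $\eta\in(0,1]$,
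$$\mathbb P\Big(\Big|\sum_l(\xi_l-m_l)\Big|>\eta\mu\Big)\le2\exp\Big(-\frac{\eta^2\mu}{3B}\Big).\tag{1}$$

## 3 Algorithm and Approximation Guarantees

### 3.1 Algorithm

The algorithm has three parameters: a sample size $s$, an odd number $R$ of preliminary trials, and a thinning factor $\beta\in[1,k]$. The main case is $\beta=1$. Put
$$\kappa=\lceil k/\beta\rceil,\qquad\Lambda=\min\{d\ln(e\kappa),\sqrt\kappa\}.$$
For an integrable function $h\ge0$, let $\tilde h=h/\mathbb E h(X_i)$, with $\tilde h\equiv1$ if the mean is zero.

**Algorithm 1 (sketch of item $i$).**

1. Define functions $a$ and $b$ on $\mathbb R_+^d$ as follows.
   - If $\Lambda=\sqrt\kappa$, draw $W_1,\dots,W_R$ independently, each the coordinate-wise maximum of $J=\lceil\sqrt\kappa\rceil$ independent samples from $P_i$. Set
   $$a(y)=1,\qquad b(y)=\operatorname*{median}_{1\le l\le R}f_i(y\mid W_l).$$
   - Otherwise, let $p_c(t)=\mathbb P(X_{i,c}\ge t)$ and $\tau_c=\inf\{t\ge0:\mathbb P(X_{i,c}>t)\le1/\kappa\}$. Set
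   $$a(y)=\sum_{c=1}^d\min\Big\{\frac1{p_c(y_c)},\kappa\Big\},\qquad b(y)=\sum_{c=1}^d f_i(y_ce_c\mid\tau_ce_c).$$
2. Let $\rho=(1+\tilde f_i+\tilde a+\tilde b)/4$. This is a probability density with respect to $P_i$.
3. Draw $Z_1,\dots,Z_s$ independently from $\rho\,dP_i$. Put $\omega_l=1/(s\rho(Z_l))$ and $\Sigma_i=\sum_l\omega_l$.
4. Output the distribution $Q_i$ with mass $\omega_l/(\beta\max\{1,\Sigma_i\})$ at each $Z_l$, and the remaining mass at $0$.

Different items use independent randomness. The algorithm reads only $P_i$ and the single-item function $f_i$. If $P_i$ is given by $m$ atoms, it runs in polynomial time and evaluates $f_i$ at $O(m(R+d))$ points.

For a gain function $g$, define $\hat g=\sum_l\omega_lg(Z_l)$. This is an unbiased estimate of $\bar g$, and
$$\int g\,dQ_i=\frac{\hat g}{\beta\max\{1,\Sigma_i\}}.\tag{2}$$
Conditionally on $\rho$, the weights are independent, are at most $4/s$, and have total mean 1. Hence (1) gives
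$$\mathbb P(\Sigma_i>1+\eta)\le2e^{-\eta^2s/12}.\tag{3}$$

### 3.2 Approximation Guarantees

#### 3.2.1 Submodular Functions

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $f$ be submodular and $\epsilon\in(0,1)$. Run Algorithm 1 with $R\ge K\epsilon^{-1}\ln n$ and $s\ge K\epsilon^{-3}\Lambda\ln n$. Then, with probability at least $1-1/n$, every $S\in\mathcal F_k$ satisfies*
$$\frac{u(S)}{(1+\epsilon)(1+\beta)}\le v(S)\le(1+\epsilon)\Big(1+\frac1\beta\Big)u(S).$$

For $\beta=1$, the loss is a factor close to 2 in each direction, as in the scalar result of Vojnović and Wang. Taking $k=n$ shows that $O(\sqrt n\log n)$ atoms per item approximate all $2^n$ set values within a constant factor, in any dimension.

**Corollary 3.2.** *For every submodular $f$, $\epsilon\in(0,1)$ and $\alpha\ge5$, the following sketches exist and can be computed item by item.*

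1. *A $(4+\epsilon)$-sketch of support size $O(\epsilon^{-3}\min\{d\log k,\sqrt k\}\log n)$.*
2. *An $\alpha$-sketch of support size $O\big((1+\min\{d\log k,\sqrt{k/\alpha}\})\log n\big)$ whose nonzero atoms are outcomes of the original items.*
3. *An $\alpha$-sketch of support size $O\big((1+\min\{d\log k,\sqrt k\}/\alpha)\log n\big)$.*

The third sketch merges several outcomes into one atom. Theorem 3.8 will show that its number of atoms is nearly optimal, while the second sketch stores a nearly optimal amount of information.

**Proof of Theorem 3.1.** We use three lemmas, proved in the appendix. The first concerns a single context, and is where the square root arises.

**Lemma 3.3.** *Fix an item, a context and $\eta\in(0,1]$. Except with probability at most $e^{-R/25}+2\exp(-\eta^2s/(1920\Lambda))$,*
$$|\hat g-\bar g|\le\eta\,(\bar g+V/\kappa).\tag{4}$$

For an ordering $i_1,i_2,\dots$ of a set $S$, write $S_t=\{i_1,\dots,i_t\}$ and $S_0=\emptyset$.

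**Lemma 3.4.** *For every ordering of $S$ and every $A\subseteq S$,*
$$v(A)\le u(S)+\sum_{t:\,i_t\in A}\mathbb E f(Y_{\{i_t\}}\mid X_{S_{t-1}}).$$
*The same holds with $(u,X)$ and $(v,Y)$ interchanged.*

An ordering of $S$ is *greedy* for a set function $h$ if each $i_t$ maximizes $h(S_{t-1}\cup\{i\})$ over $i\in S\setminus S_{t-1}$.

**Lemma 3.5.** *Let $h$ be monotone and submodular with $h(\emptyset)=0$, and order $S$ greedily for $h$. If $A\subseteq S$ satisfies $|S_t\setminus A|\le\eta t$ for every $t$, then $h(A)\ge(1-\eta)h(S)$.*

*Failures are rare in every prefix.* Set $\eta=\epsilon/10$. In a sequence of distinct items, call position $t$ *bad* if (4) fails for item $i_t$ in at least one of the two contexts $X_{S_{t-1}}$ and $Y_{S_{t-1}}$.

The laws of both contexts, and the status of all earlier positions, are determined by the runs of the algorithm on $i_1,\dots,i_{t-1}$. Conditionally on those runs, Lemma 3.3 shows that position $t$ is bad with probability at most $\delta=(2n)^{-3/\eta}$, provided $K$ is large enough. Thus any $j$ specified positions are all bad with probability at most $\delta^j$.

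There are at most $n^t$ sequences of length $t$. The probability that some sequence, of some length $t$, has more than $\eta t$ bad positions is therefore at most
$$\sum_{t\ge1}n^t2^t\delta^{\eta t}=\sum_{t\ge1}(2n)^{-2t}\le\frac1{2n}.$$
By (3), the probability that some $\Sigma_i$ exceeds $1+\eta$ is also at most $1/(2n)$. Assume that neither event occurs, and fix $S\in\mathcal F_k$. Since all sequences are covered, we may order $S$ in a way that depends on the sketch.

*Upper bound.* Order $S$ greedily for $v$, and let $A$ consist of the items whose positions are not bad. Let $g_t$ be the gain function of $i_t$ in the context $X_{S_{t-1}}$. These contexts have value at most $u(S)$, and $\sum_t\bar g_t=u(S)$. Lemmas 3.5 and 3.4, together with (2), (4) and $1/\kappa\le\beta/k$, give
$$(1-\eta)v(S)\le v(A)\le u(S)+\frac1\beta\sum_{t=1}^{|S|}\Big((1+\eta)\bar g_t+\frac{\eta\beta u(S)}k\Big)\le(1+\eta)\Big(1+\frac1\beta\Big)u(S).$$

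*Lower bound.* Now order $S$ greedily for $u$, and define $A$ for this ordering. Let $g_t$ be the gain function of $i_t$ in the context $Y_{S_{t-1}}$. These contexts have value at most $v(S)$, and $\sum_t\int g_t\,dQ_{i_t}=v(S)$. For $i_t\in A$, relations (2) and (4) imply
$$(1-\eta)\bar g_t\le\beta(1+\eta)\int g_t\,dQ_{i_t}+\frac{\eta\beta v(S)}k .$$
Consequently,
$$(1-\eta)u(S)\le u(A)\le v(S)+\sum_{t:\,i_t\in A}\bar g_t\le\Big(1+\beta\,\frac{1+2\eta}{1-\eta}\Big)v(S).$$
Both claims follow because $(1+2\eta)/(1-\eta)^2\le1+\epsilon$. ∎

#### 3.2.2 Factors Close to One

With more samples, the same algorithm is nearly exact.

**Theorem 3.6.** *Let $f$ be submodular, $\beta=1$ and $\eta\in(0,1]$. For each fixed $S$, Algorithm 1 satisfies*
$$\mathbb P\big(|v(S)-u(S)|>2\eta u(S)\big)\le2(|S|+1)e^{-\eta^2s/12}.$$
*In particular, for $\epsilon\in(0,1)$ there is a $(1+\epsilon)$-sketch of support size $O(\epsilon^{-2}k\log(en/k))$.*

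#### 3.2.3 Subadditive Functions

Without submodularity, a bound independent of the dimension still holds. It uses stratified sampling.

**Theorem 3.7.** *For every subadditive $f$ and $\epsilon\in(0,1)$, there is a $(1+\epsilon)$-sketch of support size $O(\epsilon^{-2}k\log(en/k)\log(k/\epsilon))$.*

### 3.3 Lower Bounds

The following bounds allow the sketch to be chosen with knowledge of the whole instance, and its atoms to lie anywhere in $\mathbb R_+^d$. For $n\ge16k^2$, put
$$\ell=\lceil\log_2(8k^2)\rceil,\qquad D=\lfloor\log_2n\rfloor,\qquad\Delta=\exp(2\ell^2/D).$$
Then $\Delta=O(1)$ when $n\ge k^{\log_2k}$, and $\Delta=k^{O(1/p)}$ when $n=k^p$.

**Theorem 3.8.** *Let $n\ge16k^2$ and $\alpha\ge1$. Each of the following holds for some $f$ that is a nonnegative combination of maxima of coordinates.*

1. *There are identically distributed items for which every $\alpha$-sketch has support size at least*
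$$\frac{\min\{d,\lfloor\sqrt{k/\Delta}\rfloor\}}{12\alpha}.$$
2. *Consider any data structure that stores item distributions on $\{0,e_1,\dots,e_d\}$ and, given $f$ and $S\in\mathcal F_k$, returns a number between $u(S)/\alpha$ and $u(S)$. Its worst-case size in bits is at least*
$$\frac n{16}\min\Big\{d,\Big\lfloor\sqrt{k/(6\alpha\Delta)}\Big\rfloor\Big\}.$$

These functions are submodular, subadditive, convex and homogeneous of degree one, so a homogeneity assumption would not help. When $\Delta=O(1)$, part 1 matches Corollary 3.2(3) up to logarithmic factors. Part 2 similarly matches the number of outcome–probability pairs stored in Corollary 3.2(2).

The next theorem shows that the constant loss in Theorem 3.1 cannot be removed.

**Theorem 3.9.** *Let $n\ge2k$, $d\ge2$, and*
$$M=\Big\lfloor\min\Big\{2^{\lfloor d/2\rfloor/8},\ \frac{k-1}8\log_2\lfloor n/k\rfloor\Big\}\Big\rfloor .$$
*There is a submodular instance for which every $(1+10^{-5})$-sketch has support size greater than $M/2$.*

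For example, let $n=k^2$ and let $d$ be a large constant multiple of $\log k$. Factor 5 is then achievable with $O(\log^3k)$ atoms, whereas a fixed factor sufficiently close to 1 requires $\Theta(k\log k)$.

Finally, the square-root bound needs both submodularity and some dependence on $n$.

**Theorem 3.10.** *Let $\alpha\ge1$.*

1. *If $d\ge k^2$ and $n\ge k^3$, there is a subadditive instance for which every $\alpha$-sketch has support size at least $2k/(3\alpha)$.*
2. *If $k\ge8\alpha$, then for suitable $d$ and $n$ there is a submodular instance for which every $\alpha$-sketch has support size $\Omega(k/\alpha^2)$.*

## 4 Using Sketch Value Oracles in Discrete Optimization

Best set selection maximizes $u$ over $\mathcal F_k$. Welfare maximization chooses disjoint sets $S_1,\dots,S_m$ with $|S_j|\le k_j\le k$ to maximize $\sum_ju_j(S_j)$. For these problems the sketch loses a factor close to 2 rather than 4, because underestimation matters only at one fixed optimal solution.

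**Corollary 4.1.** *Suppose the valuations are submodular and $\epsilon\le1/4$. Sketch each valuation as in Theorem 3.1, with $\beta=1$ and $\ln(mn)$ in place of $\ln n$, where $m=1$ for best set selection. With probability at least $1-2/n$, every $\gamma$-approximate solution of the sketched problem is a $(2+O(\epsilon))\gamma$-approximate solution of the original problem.*

*Proof.* Apply Theorem 3.1 after padding the ground set to $mn$ items. With probability at least $1-1/n$, we have $v_j\le2(1+\epsilon)u_j$ on $\mathcal F_k$ for all $j$. Fix an optimal solution $(S_j^*)$ of the original problem. By Theorem 3.6, with probability at least $1-1/n$ we have $v_j(S_j^*)\ge(1-2\epsilon)u_j(S_j^*)$ for all $j$. Hence a $\gamma$-approximate solution $(S_j)$ of the sketched problem satisfies
$$2(1+\epsilon)\sum_ju_j(S_j)\ge\sum_jv_j(S_j)\ge\frac1\gamma\sum_jv_j(S_j^*)\ge\frac{1-2\epsilon}\gamma\sum_ju_j(S_j^*).\qquad∎$$

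The sketched valuations are monotone and submodular, so the usual greedy guarantees apply to them. Our bounds concern the size and construction of the sketch. Evaluating $v(S)$ by enumeration still takes up to $(s+1)^{|S|}$ evaluations of $f$.

## 5 Conclusion

An item with many dependent attributes can be summarized, for constant-factor submodular evaluation, by about $\min\{d,\sqrt k\}$ of its outcomes. For large ground sets, no other representation is substantially shorter. Near-exact evaluation and subadditive valuations require about $k$ atoms instead.

Three questions remain open: the exact logarithmic factors, the support size for factors between $1+10^{-5}$ and 4, and the optimal exponent when $k$ is comparable to $n$.

## Appendix: Proofs of Lemmas and Theorems

### A.1 Proofs of Lemmas 2.1 and 2.2

Let $z\le z'$. The maximum of $x\vee z$ and $z'$ is $x\vee z'$, and their minimum is at least $z$. Submodularity and monotonicity give $f(x\vee z')+f(z)\le f(x\vee z)+f(z')$, which is the first inequality of Lemma 2.1. The second follows from
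$$f(x\vee x'\mid z)=f(x\mid z)+f(x'\mid x\vee z).$$
The marginal value $u(S\cup\{i\})-u(S)=\mathbb E f(X_{\{i\}}\mid X_S)$ is nonnegative and nonincreasing in $S$. The same holds for $v$.

Part 1 of Lemma 2.2 follows by taking expectations. For part 2, take expectations in
$$f(y^{(i)}\mid C)\le f(w^{(i)}\mid C)+f(y^{(i)}\mid w^{(i)}\vee C)\le f(w^{(i)}\mid C)+f_i(y\mid w).$$
Setting $w=0$ gives $g\le f_i$. Finally, $f_i(y)\le\mathbb E f(y^{(i)}\vee C)=g(y)+V$. ∎

### A.2 Proof of Lemma 3.3

Put $\Gamma=\bar g+V/\kappa$. If $\Gamma=0$, then $\hat g=\bar g=0$ almost surely, so assume $\Gamma>0$. We show that, with probability at least $1-e^{-R/25}$ over Step 1,
$$g\le160\Lambda\Gamma(\tilde a+\tilde b)\le640\Lambda\Gamma\rho\qquad P_i\text{-almost everywhere}.\tag{5}$$
Given a density $\rho$ satisfying (5), the summands of $\hat g$ are independent, lie in $[0,640\Lambda\Gamma/s]$, and have total mean $\bar g\le\Gamma$. The lemma then follows from (1).

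Let $\phi(j)$ be the expectation of $f_i$ at the coordinate-wise maximum of $j$ independent samples from $P_i$. Its increments are nonincreasing by Lemma 2.1, and $\phi(0)=0$. Parts 1 and 3 of Lemma 2.2 give
$$\phi(j)\le V+j\bar g.\tag{6}$$

*The case $\Lambda=\sqrt\kappa$.* We have $\mathbb E g(W_l)\le J\bar g$. By (6),
$$\mathbb E\int f_i(y\mid W_l)\,dP_i(y)=\phi(J+1)-\phi(J)\le\frac{\phi(J)}J\le\frac VJ+\bar g .$$
Hence the nonnegative variable $T_l=g(W_l)+\int f_i(y\mid W_l)\,dP_i(y)$ has mean at most
$$(J+1)\bar g+V/J\le2J\Gamma\le4\Lambda\Gamma .$$
Call $l$ *good* if $T_l\le40\Lambda\Gamma$. By Markov's inequality, the indices are independently good with probability at least $0.9$. By Hoeffding's inequality, at least $3R/4$ of them are good, except with probability at most $e^{-R/25}$. Assume this holds.

Fix $y$. At least half of the indices satisfy $f_i(y\mid W_l)\le b(y)$, and one of these is good. Lemma 2.2(2) gives $g(y)\le40\Lambda\Gamma+b(y)$.

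Also, at least $R/4$ good indices satisfy $f_i(y\mid W_l)\ge b(y)$. Therefore
$$b(y)\le\frac4R\sum_{l\text{ good}}f_i(y\mid W_l),$$
and so $\int b\,dP_i\le160\Lambda\Gamma$. Since $\tilde a=1$, this proves (5).

*The case $\Lambda=d\ln(e\kappa)<\sqrt\kappa$.* By the definition of $\tau_c$, we have $\mathbb P(X_{i,c}>\tau_c)\le1/\kappa\le p_c(\tau_c)$. Monotonicity gives $p_c(t)g(te_c)\le\bar g$ for all $t\ge0$. Parts 1 and 2 of Lemma 2.2 now yield
$$g(y)\le\sum_c\Big(g\big(\min\{y_c,\tau_c\}e_c\big)+f_i(y_ce_c\mid\tau_ce_c)\Big)\le a(y)\bar g+b(y).$$
Since $\mathbb P(p_c(X_{i,c})\le t)\le t$, we have $\mathbb E a(X_i)\le d(1+\ln\kappa)=\Lambda$.

The variable $\xi_c=f_i(X_{i,c}e_c\mid\tau_ce_c)$ is at most $f_i(X_i)$, and is nonzero with probability at most $1/\kappa$. Take $\kappa$ independent samples and consider the event that $\xi_c$ is nonzero for exactly one of them. This gives
$$\phi(\kappa)\ge\kappa(1-1/\kappa)^{\kappa-1}\mathbb E\xi_c\ge\kappa\,\mathbb E\xi_c/e .$$
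By (6), $\mathbb E\xi_c\le e\Gamma$. Thus $\mathbb E b(X_i)\le ed\Gamma\le e\Lambda\Gamma$, which proves (5). ∎

### A.3 Proofs of Lemmas 3.4 and 3.5

By monotonicity and Lemma 2.1,
$$f(Y_A)\le f(X_S)+\sum_{i\in A}f(Y_{\{i\}}\mid X_S)\le f(X_S)+\sum_{t:\,i_t\in A}f(Y_{\{i_t\}}\mid X_{S_{t-1}}).$$
Taking expectations proves Lemma 3.4. The argument is symmetric in $X$ and $Y$.

For Lemma 3.5, put $\gamma_t=h(S_t)-h(S_{t-1})$ and $\gamma_{|S|+1}=0$. The greedy rule and submodularity make this sequence nonincreasing. Submodularity and summation by parts give
$$h(A)\ge\sum_{t:\,i_t\in A}\gamma_t=\sum_t(\gamma_t-\gamma_{t+1})|A\cap S_t|\ge(1-\eta)\sum_t(\gamma_t-\gamma_{t+1})t=(1-\eta)h(S).\qquad∎$$

### A.4 Proof of Corollary 3.2

Theorem 3.1 gives the factor $(1+\epsilon)^2(1+\beta)^2/\beta\le4\beta(1+\epsilon)^2$. Part 1 follows by taking $\beta=1$ and rescaling $\epsilon$. Part 2 follows by taking $\epsilon=1/10$ and $\beta=\min\{k,\alpha/5\}$.

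For part 3, start with a 5-sketch from Theorem 3.1, having at most $s=O(\min\{d\log k,\sqrt k\}\log n)$ nonzero atoms per item. This suffices if $\alpha<60$. Otherwise let $h=\lfloor\alpha/30\rfloor-1\ge1$. Call a nonzero atom of $Q_i$ *light* if its mass is at most $1/(ks)$, and *heavy* otherwise. Construct $Q_i'$ as follows.

- Divide the heavy atoms into $O(\log(ks))$ classes in which masses differ by a factor of at most 2. Split each class into groups of $h$ atoms, with at most one smaller group. Replace each group by its coordinate-wise maximum, with the smallest mass in the group.
- Replace the light atoms by one of them that maximizes $f_i$. Choose its mass to preserve their contribution to $\int f_i\,dQ_i$, taking mass zero if that contribution is zero. This mass is at most the total light mass, which is at most $1/k$.
- Put the remaining mass at $0$.

The support size is $O(s/h+\log(ks))$, as required.

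Consider any gain function $g$. By Lemma 2.2(1), replacing a heavy group does not increase its contribution to the integral of $g$, and decreases it by a factor of at most $2h$. By Lemma 2.2(3), replacing the light atoms changes their contribution by at most $V/k$. Thus
$$\int g\,dQ_i'\le\int g\,dQ_i+\frac Vk,\qquad\int g\,dQ_i\le2h\int g\,dQ_i'+\frac Vk .$$
Let $v'$ be the new sketch function. Apply Lemma 3.4 to the two sketches, with $A=S$, in both directions. This gives $v'\le3v$ and $v\le(2h+2)v'$ on $\mathcal F_k$. The overall factor is at most $30(h+1)\le\alpha$. ∎

### A.5 Proof of Theorem 3.6

If $u(S)=0$, then $f_i(Y_i)=0$ almost surely for all $i\in S$, and $v(S)=0$. Assume $u(S)>0$. Order $S$ arbitrarily, and let $g_t$ be the gain function of $i_t$ in the context $Y_{S_{t-1}}\vee X_{S\setminus S_t}$. Replacing the items one at a time gives
$$v(S)-u(S)=\sum_t\Big(\int g_t\,dQ_{i_t}-\bar g_t\Big).$$
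By Lemma 2.1, $\sum_t\bar g_t\le\sum_t\mathbb E f(X_{\{i_t\}}\mid X_{S\setminus S_t})=u(S)$.

Condition on all the sampling densities, and reveal the samples item by item. The function $g_t$ is determined before the samples of $i_t$ are revealed. Since $g_t\le f_{i_t}$ and $\rho\ge\tilde f_{i_t}/4$, every summand of $\hat g_t$ is at most $4u(S)/s$. By (1),
$$\Big|\sum_t(\hat g_t-\bar g_t)\Big|\le\eta u(S)$$
except with probability at most $2e^{-\eta^2s/12}$.

If also $\Sigma_i\le1+\eta$ for all $i\in S$, then (2) gives
$$0\le\sum_t\Big(\hat g_t-\int g_t\,dQ_{i_t}\Big)\le\frac\eta{1+\eta}\sum_t\hat g_t\le\eta u(S).$$
Together with (3), this proves the probability bound. The last claim follows by a union bound, since $|\mathcal F_k|\le(en/k)^k$. ∎

### A.6 Proof of Theorem 3.7

It suffices to obtain $v=(1+O(\epsilon))u$ on $\mathcal F_k$ for $\epsilon\le1/4$.

*Construction.* On an enlarged probability space, write $f_i(X_i)=\varphi_i(U_i)$, where $U_i$ is uniform on $(0,1)$, $\varphi_i$ is nonincreasing, and the pairs $(X_i,U_i)$ are independent. Put $L=\lceil\log_2(k/\epsilon)\rceil$ and $p=2^{-L}$. For $1\le j\le L$, *stratum* $j$ is the event $2^{-j}<U_i\le2^{1-j}$. The *tail* is the event $U_i\le p$.

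The sketch keeps the probabilities of these events. In each stratum, it replaces the conditional law of $X_i$ by the empirical law of $s$ independent samples. For the tail, let $H_i=\mathbb E[f_i(X_i)\mid U_i\le p]$ and choose $y$ with $f_i(y)\ge H_i$. Replace the conditional law by a law on $\{0,y\}$ under which $f_i$ has mean $H_i$. This treatment of the tail follows Vojnović and Wang. The support size is at most $Ls+2$.

*The tails.* Fix a nonempty $S\in\mathcal F_k$. Let $u_0$ and $v_0$ be the contributions to $u(S)$ and $v(S)$ from the event that no item of $S$ is in its tail, and put $H=p\sum_{i\in S}H_i$. Then
$$(1-\epsilon)H\le u(S)-u_0\le H+\epsilon u(S).$$
The left inequality uses the disjoint events on which exactly one item is in its tail. The right inequality sums the bound $f(X_S)\le f_i(X_i)+f(X_{S\setminus\{i\}})$ over the tail events. The same inequalities hold for $v$ and $v_0$. It remains to show that $|v_0-u_0|\le\epsilon u(S)$.

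*The strata.* Condition on a choice $\mathbf j=(j_i)_{i\in S}$ of strata. Let $\mu_{\mathbf j}$ be the conditional mean of $f(X_S)$, and let $M_{\mathbf j}=\max_{i\in S}\varphi_i(2^{-j_i})$, which bounds every $f_i(X_i)$.

We use Talagrand's (1995, Section 3.1) inequality. For a set $A$ in a product probability space, let
$$N(x)=\min_{y,y'\in A}\big|\{i:x_i\notin\{y_i,y_i'\}\}\big|.$$
Then $N\ge t$ has outer probability at most $2^{-t}\mathbb P(A)^{-2}$. Take $A=\{f\le2\mu_{\mathbf j}\}$, which has probability at least $1/2$. Monotonicity and subadditivity give $f\le4\mu_{\mathbf j}+NM_{\mathbf j}$, and therefore
$$\mathbb P\big(f(X_S)>4\mu_{\mathbf j}+tM_{\mathbf j}\,\big|\,\mathbf j\big)\le4\cdot2^{-t}.$$
By Bernstein's inequality for variables with exponential tails, the average of $s$ independent copies differs from $\mu_{\mathbf j}$ by $O((\mu_{\mathbf j}+M_{\mathbf j})\sqrt{q/s})$ in $L^q$, for $1\le q\le s$.

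The sketch's conditional mean $\hat\mu_{\mathbf j}$ averages $f$ over all $s^{|S|}$ combinations of samples. Following Hoeffding (1963), write it as an average, over cyclic shifts of the items' sample lists, of averages of $s$ independent copies. By Minkowski's inequality, it satisfies the same $L^q$ bound.

Next, $M_{\mathbf j}\le\max_i\varphi_i(U_i/2)$, and for every $t\ge0$,
$$\mathbb P\big(\max_i\varphi_i(U_i/2)>t\big)\le\min\Big\{1,2\sum_i\mathbb P(f_i(X_i)>t)\Big\}\le4\,\mathbb P\big(\max_if_i(X_i)>t\big).$$
Integrating gives $\sum_{\mathbf j}\mathbb P(\mathbf j)M_{\mathbf j}\le4u(S)$. Since $v_0-u_0=\sum_{\mathbf j}\mathbb P(\mathbf j)(\hat\mu_{\mathbf j}-\mu_{\mathbf j})$, we obtain
$$\|v_0-u_0\|_q=O\big(u(S)\sqrt{q/s}\big).$$
Take $q=k\ln(en/k)+1$, and let $s$ be a sufficiently large multiple of $q/\epsilon^2$. Markov's inequality bounds the failure probability for $S$ by $e^{-q}$. A union bound over $\mathcal F_k$ completes the proof. ∎

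### A.7 Proof of Theorem 3.8

*A weak design.* For every $r\ge1$, there are sets $A_1,\dots,A_r\subseteq[D]$ of size $\ell$ such that
$$\sum_{c'\ne c}2^{|A_c\cap A_{c'}|}\le4r\Delta\qquad\text{for every }c.\tag{7}$$
To see this, take $\ell$ disjoint blocks of size $h=\lfloor D/\ell\rfloor\ge D/(2\ell)$. Draw $2r$ sets independently, each containing one uniform element of every block. For two different indices,
$$\mathbb E\,2^{|A_c\cap A_{c'}|}=(1+1/h)^\ell\le\Delta .$$
In some outcome, the sum over ordered pairs is at most $4r^2\Delta$. At least $r$ indices then satisfy (7), and we keep $r$ of them.

*The function.* Let $r\le d$. Identify $2^D\ge n/2$ of the items with the strings $z\in\{0,1\}^D$. The function ignores all other items and all attributes after the first $r$. Define
$$f(x)=r\max_{z,\ c\le r}x_{z,c}+\sum_{c=1}^r\ \sum_{y\in\{0,1\}^{A_c}}\ \max_{z:\ z|_{A_c}=y}x_{z,c}.$$
A *$c$-cube* is a set of $2^\ell$ strings that agree outside $A_c$. For each $c$, the $c$-cubes partition the strings.

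Let $S$ be contained in a $c$-cube. Its strings have distinct restrictions to $A_c$, and at most $2^{|A_c\cap A_{c'}|}$ different restrictions to $A_{c'}$. By (7),
$$\sum_{z\in S}x_{z,c}\le f(x_S)\le\sum_{z\in S}x_{z,c}+5r\Delta .\tag{8}$$
The left inequality holds for every profile. The right one holds when all entries are at most 1.

*Part 1.* Let $r=\min\{d,\lfloor\sqrt{k/\Delta}\rfloor\}$, which we may assume is positive. Let every item be uniform on $\{e_1,\dots,e_r\}$, so that $u(\{z\})=r+1$.

Consider an $\alpha$-sketch of support size $s$, and put $m_z=\max_{c\le r}\mathbb E Y_{z,c}$. Each atom contributes at most $m_z$ to $\mathbb E\max_{c\le r}Y_{z,c}$. Hence
$$v(\{z\})\le rsm_z+rm_z\le2rsm_z,$$
and the sketch guarantee gives $\lambda m_z\ge1/(2\alpha s)$.

Some attribute $c$ attains $m_z$ for at least a $1/r$ fraction of the strings. Some $c$-cube therefore contains at least $2^\ell/r\ge k$ such strings. Let $S$ consist of $k$ of them. By (8),
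$$\frac k{2\alpha s}\le\lambda v(S)\le u(S)\le\frac kr+5r\Delta\le\frac{6k}r .$$
Thus $s\ge r/(12\alpha)$.

*Part 2.* Let $r=\min\{d,\lfloor\sqrt{k/(6\alpha\Delta)}\rfloor\}$, again assumed positive. For a binary matrix $B$ with $N=2^Dr$ entries, let $X_z=e_c$ with probability $B_{z,c}/r$ for each $c\le r$, and let $X_z=0$ otherwise.

Let $S$ be a $k$-subset of a $c$-cube. By (8), if $B_{z,c}=1$ throughout $S$, then $u(S)\ge k/r$. If $B_{z,c}=0$ throughout $S$, then $u(S)\le5r\Delta<k/(\alpha r)$. No answer is valid in both cases.

Suppose two matrices have the same stored representation. Within column $c$ and any one $c$-cube, they then differ in fewer than $k$ entries in each direction, and hence in fewer than $2k\le2^\ell/4$ entries. Their Hamming distance is at most $N/4$. By Hoeffding's inequality, one representation serves at most $2^Ne^{-N/8}$ matrices. The data structure therefore needs at least $N/8\ge nr/16$ bits. ∎

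### A.8 Proof of Theorem 3.9

We may assume $M\ge2$.

*Two codes.* For $q\ge2$, a uniform word in $[q]^m$ agrees with a given word in more than $3m/4$ positions with probability at most $q^{-m/8}$, by the Chernoff bound. Greedy selection gives at least $q^{m/8}$ words at pairwise Hamming distance at least $m/4$. Regard each word as an $m$-subset of $[m]\times[q]$.

Let $m_1=\lfloor d/2\rfloor$, and let $E_1$ consist of $2m_1$ attributes of item 1. Let $m_2=k-1$, and let $E_2$ consist of $m_2\lfloor n/k\rfloor$ other items, each identified with its first attribute. Give each element of $E_j$ weight $1/m_j$, and let $w(A)$ denote the total weight of $A\subseteq E_1\cup E_2$.

The codes provide sets $D_1,\dots,D_M\subseteq E_1$, and sets $T_B\subseteq E_2$ indexed by all $B\subseteq[M]$. Every one of these sets has weight 1. Two different sets $A,A'$ from the same family satisfy $w(A\setminus A')\ge1/4$.

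*The function.* Call the sets $D_a\cup T_B$ with $a\in B$ *centers*. In the metric $w(A\triangle A')$, the open balls of radius $1/4$ around the centers are disjoint. Let $\psi(t)=\max\{1/4-t,0\}^2$, and define
$$F(A)=400\,(1-e^{-w(A)})+\Psi(A),\qquad\Psi(A)=\sum_{\text{centers }A'}\psi\big(w(A\triangle A')\big).$$
Let $f(x)$ be the value of $F$ on the set of coordinates in $E_1\cup E_2$ at which $x$ is at least 1. It suffices to check monotonicity and submodularity for $F$.

Fix distinct elements $p,p'\notin A$, with weights $w_p,w_{p'}\le1$. If none of the four sets between $A$ and $A\cup\{p,p'\}$ lies in a ball, the second difference of $F$ on these sets is negative. Otherwise $w(A)<9/4$, and at most four centers contribute. Since $\psi'$ is 2-Lipschitz, the second difference of $\Psi$ is at most $8w_pw_{p'}$. That of the first term is at most
$$-400e^{-9/4}w_pw_{p'}/4<-8w_pw_{p'}.$$
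So $F$ is submodular.

Adding $p$ can decrease $\Psi$ only if $A$ lies in a ball, and then by at most $w_p/2$. The first term then increases by at least $200e^{-9/4}w_p$. So $F$ is monotone. Also $F(\emptyset)=0$.

*The instance.* Let $X_1$ be uniform on the indicator vectors of $D_1,\dots,D_M$, and let every other item equal $e_1$. For every $B$,
$$u(T_B)=400(1-e^{-1}),\qquad u(\{1\}\cup T_B)=400(1-e^{-2})+\frac{|B|}{16M}.$$

Suppose a $(1+\epsilon)$-sketch has support size at most $M/2$. Each atom of $Q_1$ defines a subset of $E_1$, which is at distance less than $1/4$ from at most one $D_a$. Let $B$ be the set of indices $a$ for which no atom is that close. Then $|B|\ge M/2$.

Let $T\in\{T_B,T_\emptyset\}$. Under the sketch, $\Psi$ vanishes on every realization of $T$ and of $\{1\}\cup T$. Indeed, the realized part in $E_2$ is a subset of $T$, so it is at distance at least $1/4$ from every other codeword. There are no centers built on $T_\emptyset$, and the centers built on $T_B$ are too far away in $E_1$.

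By independence, it follows that
$$400-v(\{1\}\cup T)=\theta\,(400-v(T))$$
for a number $\theta\in[0,1]$ that does not depend on $T$. On the four sets under consideration, $0\le u-\lambda v\le400\epsilon$. Since $u(T_B)=u(T_\emptyset)$,
$$\frac1{32}\le u(\{1\}\cup T_B)-u(\{1\}\cup T_\emptyset)\le400\epsilon+\theta\lambda\big(v(T_B)-v(T_\emptyset)\big)\le800\epsilon .$$
This is false for $\epsilon=10^{-5}$. ∎

### A.9 Proof of Theorem 3.10

*Part 1.* Let $f(x)=\max_{c\le k^2}\sum_ix_{i,c}$, and let every item be uniform on $\{e_1,\dots,e_{k^2}\}$. The value $f(X_S)$ is at most one plus the number of pairs of items in $S$ with equal outcomes. Hence $u(S)\le3/2$ on $\mathcal F_k$.

As in Section A.7, the guarantee on singletons gives every item an attribute $c\le k^2$ with $\lambda\mathbb E Y_{i,c}\ge1/(\alpha s)$. Since $n\ge k^3$, some $k$ items share this attribute. For their set $S$,
$$k/(\alpha s)\le\lambda v(S)\le u(S)\le3/2 .$$

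*Part 2.* Let $d=\lfloor k/(8\alpha)\rfloor$ and $q=k2^d$. The items are the points $z\in\mathbb Z_q^d$, each uniform on $\{e_1,\dots,e_d\}$. Define
$$f(x)=d\max_{z,c}x_{z,c}+\sum_{c=1}^d\sum_{y\in\mathbb Z_q}\max_{z:\,z_c=y}x_{z,c}.$$
Since $u(\{z\})=d+1$ and $v(\{z\})\le2d\,\mathbb E\|Y_z\|_\infty$, every $\alpha$-sketch has $\lambda\mathbb E\|Y_z\|_\infty\ge1/(2\alpha)$.

Choose a largest coordinate of each atom of $Q_z$. These coordinates form a nonempty set $G_z$ with $|G_z|\le s$ and
$$\lambda\sum_{c\in G_z}\mathbb E Y_{z,c}\ge\frac1{2\alpha}.$$
Some set $G$ equals $G_z$ for at least a $2^{-d}$ fraction of the items. The lines $\{z+t\mathbf 1_G:t\in\mathbb Z_q\}$ partition the items, so one line contains a set $S$ of $k$ such items. Along this line, each coordinate in $G$ takes distinct values and every other coordinate is constant. Therefore
$$\frac k{2\alpha}\le\lambda v(S)\le u(S)\le2d+\frac{ks}d\le\frac k{4\alpha}+\frac{ks}d .$$
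Thus $s\ge d/(4\alpha)=\Omega(k/\alpha^2)$. ∎
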